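# Truth Discovery with Copiers of Hidden Sources: A Sharp Computational Threshold under the LPN Assumption

Claude

*Autonomous unpublished manuscript*

*Abstract*—Truth discovery methods usually discount copied answers by heuristics. We ask whether an efficient method can be nearly as accurate as the Bayes rule when some of the copied sources are hidden from the platform. We consider tasks with $q$ possible values and workers of a common accuracy $p$, who copy with probability at most $r$ along a known acyclic network. Let $r^*=(qp-1)/(qp+q-2)$. For every fixed $r<r^*$, the Bayes error can be attained up to any additive error in polynomial time. For every fixed $r>r^*$, assuming the hardness of learning parity with noise (LPN), there are networks with negligible Bayes error on which every polynomial-time algorithm has error at least $(1-p)/2-o(1)$. For binary tasks and $r>r^*$, we also prove unconditionally that near-optimal truth discovery is polynomial-time equivalent to near-optimal testing between two distributions sampled by branching programs. In that case, selecting the cheapest workers that reach a given confidence cannot be approximated even within an exponential factor, unless graph isomorphism and quadratic residuosity have randomized polynomial-time algorithms.

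*Keywords—crowdsourcing; truth discovery; copiers; Bayesian analysis; average-case complexity*

## I. INTRODUCTION

A crowdsourcing platform obtains reliable answers by combining many unreliable ones. Copying undermines this, because one mistake can be submitted many times. Dong *et al.* [2] introduced a probabilistic model of copying. Jiang *et al.* [1] built on it a mechanism that first estimates the truth and then buys enough data to reach a required confidence.

Both stages of that mechanism use approximations. The first stage discounts copied values greedily, to avoid an exponential enumeration of dependences. The second stage measures confidence by a sum of accuracies. This leaves a basic question open. If the answers determine the truth, can the platform find it efficiently?

We study this question when some sources are *hidden*. A copier may take values from a web page, from a language model, or from a worker who does not submit the task. Hidden sources also arise in the auction of [1], where a winner may have copied from a loser whose data is not bought.

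TABLE 1: EXPECTED VOTE SHARES WHEN WORKERS OF ACCURACY 2/3 COPY FROM A HIDDEN SOURCE THAT SAYS "SYDNEY"

| Copy probability | Canberra (true) | Sydney | Melbourne |
|---|---|---|---|
| 0 | 2/3 | 1/6 | 1/6 |
| 1/5 | 8/15 | 5/15 | 2/15 |
| 1/3 | 4/9 | 4/9 | 1/9 |

Tab. 1 shows that voting breaks down at a certain copy probability, where one wrong source ties with the truth. One might expect a method that knows the copying network to remain effective well beyond this point. We show that, under the LPN assumption, every efficient method fails on some networks as soon as this point is passed.

Proving this raises three difficulties. First, the error is measured on answers drawn from the model, so hardness on specially chosen, unlikely answers is not enough. Second, a copier does not compute anything: it repeats one randomly chosen answer or works alone. Third, every worker is better than a random guess, so every worker added to a construction tends to reveal the truth.

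Our contributions are as follows. They concern known acyclic networks with hidden workers, a common accuracy $p$, and fixed $q$, $p$ and $r$.

- We locate the computational threshold $r^*$ for every $q\ge2$. Below it, an elementary algorithm is near-optimal (Theorem 1). Above it, under LPN, there are networks with negligible Bayes error on which every efficient algorithm asymptotically retains at least half the error of a single worker (Theorem 2). For $q=2$, this holds even if copiers copy only from independent workers.
- For $q=2$ and $r>r^*$, we show unconditionally that copying networks can simulate every testing problem defined by branching programs (Theorem 4). A near-optimal truth discovery algorithm would therefore decide graph isomorphism and quadratic residuosity (Corollary 2).
- For $q=2$ and $r>r^*$, we show that winner selection under the actual confidence constraint has no efficient $2^n$-approximation for $n$ bidders, unless both of those problems are easy (Corollary 3).

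Section II gives the model, and Section III treats $r<r^*$. Section IV develops the main construction, which Section V uses to prove hardness. Section VI treats binary tasks and winner selection. Section VII reviews related work, and Section VIII concludes.

## II. SYSTEM MODEL

### A. Dependence Model of Workers

Fix an integer $q\ge2$ and rational numbers $p\in(1/q,1)$ and $r\in(0,1)$. All constants and polynomials may depend on them. Put

$$p'=\frac{1-p}{q-1},\qquad \theta=p-p',\qquad r^*=\frac{\theta}{1+\theta}=\frac{qp-1}{qp+q-2}. \tag{1}$$

Tasks are independent and the network is known, so it suffices to consider one task. Its truth $Y$ is uniform on $[q]=\{1,\dots,q\}$. An *own answer* equals $Y$ with probability $p$ and equals each false value with probability $p'$.

**Definition 1.** (Copying network) *A network $\mathcal N$ consists of ordered workers, a set $O$ of observed workers, and rational numbers $r_{ij}\ge0$ for $j<i$, with $r_i=\sum_j r_{ij}\le r$. Worker $i$ sets $X_i=X_j$ with probability $r_{ij}$ and gives an own answer with probability $1-r_i$. Given $Y$, all these choices and own answers are independent.*

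For a copier with one independent source, this is the model of [1], [2]. By induction, every worker is correct with probability exactly $p$.

Workers outside $O$ are *hidden*, and workers with $r_i=0$ are *independent*. The *depth* is the largest number of arcs on a copying path. Thus depth one means that nobody copies from a copier.

If no worker is hidden, the posterior of $Y$ is an explicit product and can be computed in polynomial time. Hidden workers are therefore necessary for our hardness results.

### B. Desirable Properties

An algorithm receives $\mathcal N$ and the observed answers $X_O$, and guesses $Y$. Its *error* is the probability of a wrong guess. The *Bayes error* $\mathrm{err}^*(\mathcal N)$ is the least error of any rule, regardless of running time. We consider two properties of randomized algorithms.

- **Near-optimality:** Given also $\varepsilon>0$, the algorithm runs in time polynomial in $1/\varepsilon$ and the size of $\mathcal N$, and its error is at most $\mathrm{err}^*(\mathcal N)+\varepsilon$.
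- **Weak optimality:** The algorithm runs in polynomial time, and there are constants $c,\varepsilon_0>0$ such that its error is at most $(1-p)/2-c$ whenever $\mathrm{err}^*(\mathcal N)\le\varepsilon_0$.

The first property implies the second. Labeled training tasks do not help with either, since an algorithm can generate them from $\mathcal N$.

We write $d_{TV}$ for total variation distance and $h$ for binary entropy. We let algorithms sample events of rational probability exactly. Using fair bits would change all bounds by exponentially small amounts.

### C. Hardness Assumption

We use decisional LPN [5] with constant noise and linearly many samples, in its syndrome form (see [6] for this duality).

**Assumption 1.** (LPN) *Fix rational $\tau\in(0,1/2)$ and $\rho\in(0,1)$. Let $H_0$ be a uniform $\lfloor\rho\kappa\rfloor\times\kappa$ matrix over $\mathbb F_2$. Let $e\in\mathbb F_2^\kappa$ have independent Bernoulli$(\tau)$ entries, and let $U\in\mathbb F_2^{\lfloor\rho\kappa\rfloor}$ be uniform. Every randomized polynomial-time algorithm distinguishes $(H_0,H_0e)$ from $(H_0,U)$ with advantage $o(1)$ as $\kappa\to\infty$.*

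## III. TRUTH DISCOVERY BELOW THE THRESHOLD

Suppose $r<r^*$. Then $\Delta=(1-r)\theta-r$ is positive. Let $n=|O|$.

**Lemma 1.** *Plurality voting has error at most $q\exp(-n\Delta^2/2)$.*

*Proof:* Fix $Y$ and a false value $a$, and let $D_i=\mathbb 1[X_i=Y]-\mathbb 1[X_i=a]$. Given all earlier answers, including the hidden ones, $D_i$ has mean at least $(1-r_i)\theta-r_i\ge\Delta$. By the Azuma–Hoeffding inequality, $\sum_{i\in O}D_i\le0$ has probability at most $\exp(-n\Delta^2/2)$. Take a union bound over $a$. ∎

**Theorem 1.** *For fixed $q$, $p$ and $r<r^*$, there is a near-optimal algorithm.*

*Proof:* If $n\ge2\Delta^{-2}\ln(q/\varepsilon)$, use plurality voting and apply Lemma 1.

Otherwise, $q^{n+1}$ is polynomial in $1/\varepsilon$. Simulate $\lceil q^{n+1}/\varepsilon^2\rceil$ samples from the law $P$ of $(Y,X_O)$, and let $\hat P$ be their empirical law. Output a value $y$ that maximizes $\hat P(y,X_O)$. The excess error is at most $\mathbb E\|\hat P-P\|_1$, which is at most $\varepsilon$ by the Cauchy–Schwarz inequality. ∎

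## IV. REVEALING PARITIES THROUGH COPIERS

From now on, $r>r^*$. We construct observed workers whose answers reveal chosen parities of hidden answers and almost nothing else.

### A. The Rumor and the Coins

We single out a hidden independent worker, the *rumor*, and write $R$ for its answer. The *shortlist* is the unordered set $\Lambda=\{Y,R\}$. It has two elements with probability $1-p$.

A *coin* is a worker who copies the rumor with probability $r^*$ and otherwise gives an own answer. By (1), $(1-r^*)\theta=r^*$. Hence, given $(Y,R)$, coins are independent with the law

$$\nu(a)=u+\frac{2r^*}{|\Lambda|}\,\mathbb 1[a\in\Lambda],\qquad u=(1-r^*)p'. \tag{2}$$

This law depends only on $\Lambda$. Coins therefore do not show which element of the shortlist is true. Note that $qu=1-2r^*<1$.

### B. Windows

Let $\mathbf 1_a\in\mathbb Z^q$ be the $a$th unit vector. For a set $S$ of workers, define its count vector and its parity vector by

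$$c(S)=\sum_{j\in S}\mathbf 1_{X_j},\qquad \Pi(S)=c(S)\bmod 2 .$$

**Lemma 2.** *Let $M$ be the count vector of $N$ independent draws from a law $\mu$ on $[q]$ with $\min_a\mu(a)\ge u$. If $v\in\mathbb Z^q$ has coordinate sum zero, then $d_{TV}(M+v,M)\le\|v\|_1/(2\sqrt{Nu})$.*

*Proof:* Let $M'$ be the count vector of $N+1$ draws. The likelihood ratio of $M+\mathbf 1_a$ to $M'$ at a point $m$ is $m_a/((N+1)\mu(a))$. Under $M'$ this ratio has mean 1 and variance at most $1/(Nu)$. So $d_{TV}(M+\mathbf 1_a,M')\le1/(2\sqrt{Nu})$.

It follows that a shift by $\mathbf 1_a-\mathbf 1_b$ moves the law of $M$ by at most $1/\sqrt{Nu}$. The vector $v$ is a sum of $\|v\|_1/2$ such shifts. ∎

A *base network* is a network that contains the rumor and has only hidden workers. A *window* is a set of its workers.

**Lemma 3.** *Let a base network with $n_0$ workers, windows $S_1,\dots,S_t$ and an integer $\kappa\ge1$ be given. Write*
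$$Z=(\Lambda,\Pi(S_1),\dots,\Pi(S_t)).$$
*In time polynomial in $\kappa$ and the input size, one can add workers and construct polynomial-time algorithms* Dec *and* Sim *with the following properties. Given any values of $Y$ and the base answers,*

*(a)* $\mathrm{Dec}(X_O)=Z$ *with probability at least $1-2^{-\kappa}$;*

*(b)* $d_{TV}(X_O,\mathrm{Sim}(Z))\le1/\kappa$.

*Each added worker is a coin, or copies only from coins and base workers.*

*Proof:* Let $\delta=r-r^*$ and $N=\lceil(\kappa tn_0)^2/u\rceil$. The integer $K$ is chosen below. Add $K$ observed coins. For each window $S$, add $N$ new hidden coins, called its *padding*, and $K$ observed *readers*.

Put $\xi=\delta/(|S|+2N)$. A reader of $S$ copies each member of $S$ with probability $\xi$ and each padding coin with probability $2\xi$. With the remaining probability $1-\delta$, it acts as a coin. Its total copy probability is $\delta+(1-\delta)r^*\le r$.

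Let $M$ be the count vector of the padding. Given $Y$ and all hidden answers, the readers of $S$ are independent with the law

$$(1-\delta)\nu+\xi V,\qquad V=c(S)+2M. \tag{3}$$

(a) Dec takes $\Lambda$ to be the set of values whose frequency among the observed coins exceeds $u+r^*/2$. This determines $\nu$. For each window, Dec estimates (3) by the frequencies among the readers, solves for $V$, rounds to integers, and reduces modulo 2. It succeeds if every frequency has error less than $\min(r^*,\xi)/2$. By Hoeffding's inequality and a union bound, a polynomially large $K$ makes the failure probability at most $2^{-\kappa}$.

(b) Sim computes $\nu$ from $\Lambda$ and samples the observed coins. For each window it picks a nonnegative integer vector $c'$ with coordinate sum $|S|$ and $c'\equiv\Pi(S)\pmod 2$. (On an input with no such vector, its output is arbitrary.) It samples $M$, and then samples the readers from (3) with $V=c'+2M$.

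The integer vector $v=(c(S)-c')/2$ has coordinate sum zero and $\|v\|_1\le|S|$. By Lemma 2, the simulated and real laws of $V$ differ by at most $n_0/\sqrt{Nu}\le1/(\kappa t)$. The paddings are conditionally independent, so summing over the windows proves (b). ∎

For binary tasks, the hidden coins can be avoided.

**Lemma 4.** *If $q=2$ and all base workers are independent, then (a) and (b) of Lemma 3 can be achieved by a network of depth one.*

*Proof:* Use $N$ independent workers as padding, and put $\xi=\delta/(|S|+2N+2\lfloor\theta N\rfloor)$. A reader behaves as before, and in addition copies the rumor with probability $2\xi\lfloor\theta N\rfloor$. Then (3) holds with $M$ equal to the padding counts plus $\lfloor\theta N\rfloor\mathbf 1_R$. The decoder works as before, and Lemma 2 still applies because $p'\ge u$.

It remains to sample $M$ from $\Lambda$. If $|\Lambda|=1$, both $Y$ and $R$ are known. Otherwise, $M$ is determined by its first coordinate, whose law is $\mathrm{Bin}(N,p)$ if $Y=1$ and $\mathrm{Bin}(N,1-p)+\lfloor\theta N\rfloor$ if $Y=2$. These laws have the same variance $\sigma^2=Np(1-p)$. Since $\theta=2p-1$, their means differ by less than 1.

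A binomial law is within $O(1/\sigma)$ in total variation of the normal law with the same mean and variance, rounded to the nearest integer [7, Theorem 7.1]. The two normal laws are also within $O(1/\sigma)$ of each other. So Sim may use $\mathrm{Bin}(N,p)$ in both cases, at an extra cost of $O(t/\sqrt N)$. Enlarging $N$ by a constant factor absorbs this cost. ∎

## V. HARDNESS ABOVE THE THRESHOLD

### A. The Hard Networks

Let $\tau=p'/(p+p')<1/2$. Choose rational constants $\tau'\in(\tau,1/2)$, $\lambda>1$ and $\rho<1$ such that

$$\lambda^2h(\tau')<\rho. \tag{4}$$

The base network contains the rumor and $k=\lceil\lambda\kappa/(p+p')\rceil$ further independent workers, called *sources*. Choose a uniform $\lfloor\rho\kappa\rfloor\times k$ matrix $H$ over $\mathbb F_2$. We use two kinds of windows.

*Code windows.* For each row of $H$, take the sources in its support. Let $x^a\in\mathbb F_2^k$ indicate the sources that answer $a$. The parity vectors of the code windows are exactly the vectors $Hx^a$, $a\in[q]$.

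*Probes.* These are used only if $q\ge3$. Put $\alpha=1-2u$ and $\beta=(q-2)u$. Since $qu<1$, we have $0<\beta<\alpha<1$. Let

$$L=\left\lceil\frac{2\ln\kappa}{\ln(\alpha/\beta)}\right\rceil,\qquad T=\lceil\kappa\,\alpha^{-2L}\rceil .$$

For each source, take $T$ windows, each consisting of that source and $L$ new base coins. Note that $T$ is polynomial in $\kappa$.

Let $\mathcal N_H$ be the network obtained from Lemma 3 if $q\ge3$, and from Lemma 4 if $q=2$. Its size is polynomial in $\kappa$. Its depth is two in the first case and one in the second.

### B. Analysis

When $R\ne Y$, let $J$ be the set of sources whose answers lie in $\Lambda$. The *pattern* consists of $J$ and the answers of the sources outside $J$. Given $(Y,R)$, the law of the pattern depends only on $\Lambda$. Given also the pattern, the entries of $x^R$ on $J$ are independent Bernoulli$(\tau)$ variables. Moreover, $x^Y+x^R$ is the indicator vector $\mathbb 1_J$.

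By Hoeffding's inequality, except with probability $2^{-\Omega(\kappa)}$,

$$\kappa\le|J|\le\lambda^2\kappa\qquad\text{and}\qquad |x^R|\le\tau'|J|, \tag{5}$$

where $|x^R|$ is the Hamming weight. For $q=2$ the pattern is trivial. For $q\ge3$, the probes reveal the pattern and almost nothing more.

**Lemma 5.** *Let $q\ge3$. Condition on any values of $Y\ne R$ and of the source answers. Then:*

*(a) the pattern can be computed from $\Lambda$ and the parity vectors of the probes, except with probability $2^{-\Omega(\kappa)}$;*

*(b) these parity vectors can be sampled in polynomial time from $\Lambda$ and the pattern, up to total variation distance $O(1/\kappa)$.*

*Proof:* Let $Q_a$ be the law of the parity vector of a probe whose source answers $a$. It depends only on $a$ and $\Lambda$. It is supported on the set $\mathcal V$ of the $2^{q-1}$ vectors in $\mathbb F_2^q$ whose weight is congruent to $L+1$ modulo 2.

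For $A\subseteq[q]$, let $\chi_A(v)=(-1)^{\sum_{b\in A}v_b}$. Independence of the coins gives

$$\mathbb E_{Q_a}\chi_A=\chi_A(\mathbf 1_a)\,(1-2\nu(A))^L. \tag{6}$$

(a) For $b\notin\Lambda$, the mean of $\chi_{\{b\}}$ is $-\alpha^L$ if $a=b$ and $\alpha^L$ otherwise. Its average over the $T$ probes of a source has the correct sign except with probability $\exp(-T\alpha^{2L}/2)\le e^{-\kappa/2}$. Take a union bound over the sources and the values $b$.

(b) Fourier inversion gives $Q_a(v)=2^{-q}\sum_A\chi_A(v)\,\mathbb E_{Q_a}\chi_A$. For $v\in\mathcal V$, the terms with $A=\emptyset$ and $A=[q]$ both equal 1. Every other term has absolute value at most $\alpha^L$, because $u\le\nu(A)\le1-u$. Hence $Q_a(v)\ge2^{-q}$ on $\mathcal V$ for large $\kappa$.

Now write $\Lambda=\{a,b\}$ with $a<b$. The values (6) for $Q_a$ and $Q_b$ differ only when $A$ contains exactly one of $a$ and $b$. There are $2^{q-1}$ such sets. Since $\nu(a)=\nu(b)$, each of them satisfies
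$$|1-2\nu(A)|=|\nu(A^c)-\nu(A)|\le(q-2)u=\beta .$$
Thus $|Q_a(v)-Q_b(v)|\le\beta^L$ for all $v$, and
$$\mathrm{KL}(Q_b\|Q_a)\le\sum_{v\in\mathcal V}\frac{(Q_b(v)-Q_a(v))^2}{Q_a(v)}\le4^q\beta^{2L}.$$

Sample from $Q_a$ for every source in $J$, and from the correct law for every other source. The probes are conditionally independent, so the total divergence is at most
$$kT4^q\beta^{2L}=O\big(\kappa^2(\beta/\alpha)^{2L}\big)=O(\kappa^{-2}).$$
Pinsker's inequality completes the proof. ∎

**Lemma 6.** $\mathbb E_H\,\mathrm{err}^*(\mathcal N_H)\le2^{-\Omega(\kappa)}$.

*Proof:* Run Dec. If $|\Lambda|=1$, output its element. Otherwise, recover $J$, using Lemma 5(a) if $q\ge3$. Call a vector *light* if it is supported on $J$ and has weight at most $\tau'|J|$. By exhaustive search, output a value $a\in\Lambda$ for which $Hx^a$ is not the image of a light vector, if there is one.

Suppose that (5) holds. Then $x^R$ is light, so $R$ is rejected. The vector $x^Y$ has weight at least $(1-\tau')|J|$, so it is not light. The matrix $H$ is independent of $Y$, $R$ and the source answers. Hence each light $v$ satisfies $Hv=Hx^Y$ with probability $2^{-\lfloor\rho\kappa\rfloor}$.

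There are at most $2^{h(\tau')\lambda^2\kappa}$ light vectors. By (4), $Y$ is rejected with probability $2^{-\Omega(\kappa)}$. Adding the probabilities that decoding or (5) fails gives the claim. ∎

**Lemma 7.** *Under Assumption 1, every randomized polynomial-time algorithm $\mathcal A$ has error at least $(1-p)/2-o(1)$ on $\mathcal N_H$, on average over $H$.*

*Proof:* We construct a distinguisher. On input $(H_0,y_0)$, it proceeds as follows.

1. Sample $(Y,R)$ conditioned on $Y\ne R$, and sample the pattern. If $|J|<\kappa$, which has probability $o(1)$, reject.
2. Form $H$ by placing $H_0$ in the first $\kappa$ columns indexed by $J$ and choosing the other columns uniformly.
3. Sample $e'\in\mathbb F_2^k$ with Bernoulli$(\tau)$ entries on the rest of $J$ and zeros elsewhere. Put $y^R=y_0+He'$ and $y^Y=y^R+H\mathbb 1_J$. For $a\notin\Lambda$, compute $y^a=Hx^a$ from the pattern.
4. Use $(y^a)_{a\in[q]}$ as the parity vectors of the code windows. Sample those of the probes by Lemma 5(b). Apply Sim, run $\mathcal A$ on the result, and accept if $\mathcal A$ does not output $Y$.

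Suppose $y_0=H_0e$. Then the vectors $y^a$ have the same joint law with $H$, $Y$, $R$ and the pattern as the real vectors $Hx^a$. By Lemmas 3–5, the acceptance probability is $\Pr[\mathcal A\text{ errs}\mid R\ne Y]\pm o(1)$.

Suppose $y_0$ is uniform. Given $\Lambda$, $H$ and the pattern, the two vectors $y^a$ with $a\in\Lambda$ are uniform subject to having sum $H\mathbb 1_J$. This holds whichever element of $\Lambda$ is $Y$. So the input of $\mathcal A$ is independent of $Y$ given $\Lambda$. As $Y$ is uniform on $\Lambda$, the acceptance probability is at least $1/2-o(1)$.

Assumption 1 now gives $\Pr[\mathcal A\text{ errs}\mid R\ne Y]\ge1/2-o(1)$. Finally, $\Pr[R\ne Y]=1-p$. ∎

Combining Lemmas 6 and 7 gives the main theorem.

**Theorem 2.** *Fix $q\ge2$, $p$ and $r>r^*$. There is a distribution of networks with hidden workers, samplable in time polynomial in $\kappa$, with the following properties.*

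*(a) The depth is at most two, and it is one if $q=2$.*

*(b) The expected Bayes error is at most $2^{-\Omega(\kappa)}$.*

*(c) Under Assumption 1, every randomized polynomial-time algorithm has expected error at least $(1-p)/2-o(1)$.*

*In particular, under Assumption 1 no algorithm is weakly optimal.*

The last statement follows from (b), (c) and Markov's inequality.

The hidden workers can be a vanishing fraction of the crowd, since increasing $K$ in Lemma 3 does not affect the simulation. We may also require every copier to copy with probability exactly $r$, as in [1]. It suffices to let each copier copy from a private hidden independent worker with probability $r-r_i$, which does not change the law of the other answers.

## VI. BINARY TASKS AND WINNER SELECTION

In this section $q=2$, the values are $\pm1$, and $r>r^*$. The parity vector of a window is now equivalent to the product of its answers. We do not use Assumption 1.

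### A. Computing with Copiers

The mean answer of a copier is linear in the answers of its sources. We obtain nonlinear functions by factoring them into linear ones. For $z\in\{\pm1\}^4$, let $s(z)=z_1+2z_2+4z_3+8z_4$.

**Lemma 8.** *There is a rational constant $c_0>0$ such that every $g:\{\pm1\}^4\to\{\pm1\}$ satisfies*
$$\prod_{i=1}^{16}(s(z)-\zeta_i)=c_0\,g(z)\qquad\text{for all }z,$$
*for some real algebraic numbers $\zeta_1,\dots,\zeta_{16}\in(-16,16)$ depending on $g$.*

*Proof:* The map $s$ is a bijection onto the 16 odd integers in $[-15,15]$. Let $W$ be the monic polynomial with these roots. Let $G$ be the polynomial of degree at most 15 with $G(s(z))=g(z)$.

The signs of $W$ at $-16,-14,\dots,16$ alternate. For a sufficiently small $c_0$, the same is true of $W+c_0G$, for each of the finitely many functions $g$. This monic polynomial of degree 16 therefore has 16 roots in $(-16,16)$. Its value at $s(z)$ is $c_0g(z)$. ∎

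Condition on $R\ne Y$. For coins with answers $C_j$, put $z_j=C_jY$. By (2), the signs $z_j$ and $Y$ are independent and uniform.

**Lemma 9.** *There is a rational constant $c_1>0$ with the following property. Given four coins, a function $g:\{\pm1\}^4\to\{\pm1\}$ and $\eta>0$, one can construct 16 copiers in time polynomial in $1/\eta$ that copy only from these coins and the rumor. Given $Y$, $R=-Y$ and the coins, the product of their answers has mean within $\eta$ of $c_1g(z)$.*

*Proof:* Let $\gamma>0$ be a small rational constant. Copier $i$ copies coin $j$ with probability $2^{j-1}\gamma$, and copies the rumor with probability
$$w_i=\frac{(1-15\gamma)\theta+\gamma\zeta_i}{1+\theta}.$$
As $\gamma\to0$, both $w_i$ and $w_i+15\gamma$ tend to $r^*\in(0,r)$, uniformly for $|\zeta_i|\le16$. So these probabilities are admissible for small $\gamma$.

The conditional mean of $X_iY$ is
$$\gamma s(z)-w_i+(1-15\gamma-w_i)\theta=\gamma(s(z)-\zeta_i).$$
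The 16 copiers are conditionally independent, and $Y^{16}=1$. By Lemma 8, the product of their answers has mean $c_1g(z)$, where $c_1=\gamma^{16}c_0$. Rounding the $\zeta_i$ to $O(\log(1/\eta))$ bits makes the probabilities rational and changes this mean by at most $\eta$. ∎

### B. Equivalence with Hypothesis Testing

A *sampler* is a function $F(b,\omega)$ of a sign $b$ and a string $\omega$ of signs, with each output bit given by a deterministic branching program. This includes all functions computable in logarithmic space. A *test* guesses $b$ from $F(b,\omega)$, where $b$ and $\omega$ are uniform. We define $\mathrm{err}^*(F)$ and near-optimal testing as in Section II. We use the following known result on randomized encodings.

**Theorem 3.** ([8], [9]) *Given branching programs for a function $F$, one can construct in polynomial time a function $f(x,\omega')$ in which each output bit depends on at most four input bits, together with two polynomial-time algorithms. The first computes $F(x)$ from $f(x,\omega')$. The second, given only $F(x)$, samples the law of $f(x,\omega')$ for uniform $\omega'$.*

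**Theorem 4.** *Let $q=2$ and $r>r^*$. Given a sampler $F$ and an integer $\kappa\ge1$, one can construct a network $\mathcal N$ with hidden workers and depth at most three, in time polynomial in $\kappa$ and the size of $F$, such that:*

*(a) every test for $F$ with error $\varepsilon$ gives a rule for $\mathcal N$ with error at most $(1-p)\varepsilon+2^{-\kappa}$;*

*(b) every rule for $\mathcal N$ with error $\varepsilon$ gives a test for $F$ with error at most $\varepsilon/(1-p)+1/\kappa$.*

*Both conversions add only polynomial running time. In particular,*

$$|\mathrm{err}^*(\mathcal N)-(1-p)\,\mathrm{err}^*(F)|\le1/\kappa. \tag{7}$$

*Proof:* Apply Theorem 3 to $F$, and write the result in sign notation as $f=(f_1,\dots,f_m)$. Its input is $z=(z_0,\dots,z_d)=(b,\omega,\omega')$. By adding unused arguments, we may assume that each $f_i$ has exactly four.

The base network contains the rumor and coins $C_0,\dots,C_d$, which represent the input through $z_j=C_jY$. The first window is the single coin $C_0$. For each $f_i$, add $T$ separate groups of 16 copiers from Lemma 9, and make each group a window. Choose a polynomially large $T$ and the precision $\eta$ so that
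$$m\exp(-Tc_1^2/8)\le2^{-2\kappa},\qquad \eta=\min\{c_1/2,\;1/(2\kappa mT)\}.$$
Apply Lemma 3 with parameter $2\kappa$. The resulting network has depth at most three.

(a) Run Dec. If $|\Lambda|=1$, output its element. Otherwise, for each $i$ take the majority of the $T$ products belonging to $f_i$. By Hoeffding's inequality, this gives $f(z)$ except with probability $2^{-2\kappa}$. Compute $F(b,\omega)$ by Theorem 3, and let $\hat b$ be the guess of the test. Output $\hat bC_0$. Since $Y=bC_0$, the error is at most $(1-p)\varepsilon+2\cdot2^{-2\kappa}$.

(b) Given $F(b,\omega)$, sample $f(z)$ by Theorem 3. Choose a uniform sign $C_0$. For each $i$, draw $T$ independent signs with mean $c_1f_i(z)$. Give these window values and $\Lambda=\{\pm1\}$ to Sim. Run the rule to obtain $\hat Y$, and output $\hat YC_0$.

In the real network conditioned on $R\ne Y$, the sign $C_0=z_0Y$ is uniform and independent of $z$. Replacing the real products by the ideal ones costs at most $mT\eta\le1/(2\kappa)$ in total variation. Using Sim costs another $1/(2\kappa)$. Hence the simulated pair $(bC_0,X_O)$ is within $1/\kappa$ of the real pair $(Y,X_O)$ conditioned on $R\ne Y$. The error of the rule under this conditioning is at most $\varepsilon/(1-p)$.

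Applying (a) and (b) to optimal rules gives (7). ∎

**Corollary 1.** *Let $q=2$ and $r>r^*$. A near-optimal truth discovery algorithm exists if and only if a near-optimal testing algorithm for all samplers exists.*

*Proof:* Theorem 4 turns a near-optimal truth discovery algorithm into a near-optimal test.

Conversely, let $\mathcal N$ have $n$ workers. After rounding the probabilities, each worker's choice can be read from its own block of $O(\log(n/\varepsilon))$ random bits. This changes the law of $(Y,X_O)$ by at most $\varepsilon$. An observed answer is computed by following the chosen sources until an own answer is reached. This is a branching program of polynomial size, so $X_O$ is the output of a sampler with $b=Y$. ∎

Even weak optimality has strong consequences. By *quadratic residuosity* we mean deciding whether a unit $x$ is a square modulo a given product of two unknown primes of equal length.

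**Corollary 2.** *Let $q=2$ and $r>r^*$. If a weakly optimal algorithm exists, even just for networks of depth at most three, then graph isomorphism and quadratic residuosity have bounded-error randomized polynomial-time algorithms.*

*Proof:* We use the classical samplers of [10], [11]. Given graphs $G_{-1},G_{+1}$ on $v$ vertices, output $G_b$ with its vertices sorted by random keys of $3\lceil\log_2v\rceil$ bits, breaking ties by index. This takes logarithmic space, and ties have probability $o(1)$.

For residuosity, output $\omega^2$ or $x\omega^2$ reduced by the modulus, according to $b$. Here $\omega$ is a random integer twice as long as the modulus, so its residue is within $o(1)$ of a uniform unit. This arithmetic has efficiently constructible circuits of logarithmic depth [12], and hence branching programs of polynomial size.

If the graphs are not isomorphic, or $x$ is not a square, then $\mathrm{err}^*(F)=o(1)$. Call this the *far case*. Otherwise, in the *close case*, $\mathrm{err}^*(F)=1/2-o(1)$.

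Apply Theorem 4 with a large constant $\kappa$. In the far case, $\mathrm{err}^*(\mathcal N)\le\varepsilon_0$ for large inputs, so part (b) gives an efficient test with error at most $1/2-c/2$. In the close case, that test has error at least $1/2-o(1)$. Estimating its error by sampling separates the two cases. ∎

### C. Winner Selection

The auction of [1] minimizes the social cost subject to a lower bound on the sum of the winners' accuracies. We replace this sum by the confidence that it is meant to represent. Some workers of a network are bidders with costs $c_i$, and the others are unavailable. Let $\mathrm{err}^*(\mathcal N,S)$ be the Bayes error when the set $S$ of bidders is observed. For one task, the problem is as follows.

**Objective:** Minimize $\sum_{i\in S}c_i$ (8)

**Subject to:** $\mathrm{err}^*(\mathcal N,S)\le\varepsilon$ (9)

**Corollary 3.** *Let $q=2$ and $r>r^*$, and fix constants $\varepsilon,c>0$. Suppose that a randomized polynomial-time algorithm, on every feasible instance of (8)–(9) with $n$ bidders, returns with probability at least $2/3$ a set with cost at most $2^n$ times the optimum and Bayes error at most $(1-p)/2-c$. Then graph isomorphism and quadratic residuosity have bounded-error randomized polynomial-time algorithms.*

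*Proof:* Take the network from Corollary 2, with a sufficiently large constant $\kappa$. Make its $n_1$ observed workers bidders of cost 1. Add a constant number of independent bidders, enough for their majority to have error at most $\varepsilon$. Give each of them the cost $2^nn_1+1$. The instance is feasible.

In the far case, the cheap bidders satisfy (9) by (7). The optimum is at most $n_1$, so a successful run selects no expensive bidder.

In the close case, (7) shows that every set of cheap bidders has Bayes error greater than $(1-p)/2-c$. A successful run must then select an expensive bidder. The output therefore separates the two cases. ∎

This obstruction does not involve incentives. It holds even when all costs are public.

## VII. RELATED WORK

### A. Truth Discovery with Dependent Workers

For conditionally independent workers [13], Karger *et al.* [14] and Ok *et al.* [15] prove optimality guarantees for efficient message-passing algorithms under random task assignment. Jaffe *et al.* [16] and Varma *et al.* [17] treat restricted forms of dependence, namely correlated groups and sparse dependency graphs.

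Dong *et al.* [2], [3] detect copying and discount copied values, and Jiang *et al.* [1] combine this approach with a reverse auction. Berti-Equille [4] discounts language-model agents that share a base model, and leaves a generative model with latent variables to future work. These copy-aware methods do not come with a guarantee relative to the Bayes error. Under LPN, Theorem 2 rules out such a guarantee for general networks with hidden sources above $r^*$, even when the network is given.

### B. Complexity of Bayesian Inference

Exact and approximate inference in Bayesian networks are NP-hard [18], [19]. The closest social-learning result that we know is that of Hązła *et al.* [20], who prove PSPACE-hardness for networks of rational agents. Their gadgets also have to cancel unintended evidence about the true state. These results allow the reduction to choose the observations, whereas ours are drawn from the model.

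For networks with arbitrary gates, hardness on typical observations is a standard consequence of cryptography. The view of decoding as Bayesian inference is also classical [21].

We borrow several cryptographic tools. Masking an integer by a random even number while preserving its parity is a standard device, used for example in [22]. Randomized encodings are due to Ishai and Kushilevitz [8] and Applebaum *et al.* [9]. Sahai and Vadhan [23] show that comparing samplable distributions captures statistical zero knowledge. Dvir *et al.* [24] use randomized encodings to study its logarithmic-space version.

What is new here is the realization of these computations by equally accurate copiers, at every copy probability above the point where voting is guaranteed to work.

## VIII. CONCLUSION

We have studied truth discovery on known acyclic copying networks with hidden sources and a common accuracy. Near-optimal truth discovery takes polynomial time below $r^*=(qp-1)/(qp+q-2)$. Above $r^*$, under LPN, it does not, even when the answers determine the truth almost surely. For binary tasks above $r^*$, the problem is equivalent to hypothesis testing for branching-program samplers.

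We have not settled the boundary case $r=r^*$, or whether this equivalence and the depth-one construction extend to $q\ge3$. Our hard networks are specially constructed and contain copiers with many sources. They show that, under LPN, an efficient method with an optimality guarantee above the threshold must restrict the network or obtain the answers of the hidden sources.
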